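# Near-Optimal Unitary Sparsifying Transforms of FFT-Order Complexity for mmWave Channels with Bounded Angular Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beamspace processing needs a unitary transform that concentrates the energy of a channel vector in a few entries. The discrete Fourier transform (DFT) is fast but tailored to ideal arrays. Learned transforms adapt to the array and its impairments but are dense. We prove that, for large arrays, both advantages can be had at once. Consider $B$ antennas at distinct grid points, and unit-norm channel vectors whose distribution is at most $\kappa$ times a distribution that is invariant under angular shifts. For every unitary transform and every $\epsilon\in(0,1/2]$, some product of $(\kappa/\epsilon)^{O(1)}B\log B$ complex Givens rotations attains its expected $\ell^4$ objective up to an additive loss of $\epsilon$. The same holds for the energy in the $k$ strongest beams, with $k\kappa$ in place of $\kappa$. The result extends to all unit-norm cyclically stationary signals whose length is a power of two. We also prove that the order $B\log B$ and a polynomial dependence on $1/\epsilon$ are both necessary. The upper bound is an existence result, and its exponent is not optimized.

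## I. Introduction

All-digital basestations for millimeter-wave (mmWave) communication can save baseband complexity by working in beamspace, where a channel vector has few significant entries. The transform into beamspace should be unitary, so that white noise stays white. It should also be cheap, because it is applied to every received vector. For an ideal uniform linear array (ULA) with $B$ antennas, the DFT meets both requirements, since the fast Fourier transform (FFT) takes $O(B\log B)$ operations.

Real arrays have gaps, unequal gains, and broken elements. Taner and Studer [1] therefore learn a unitary transform by maximizing an expected $\ell^4$-norm, following Zhai *et al.* [2]. On measured channels, their objective reaches up to four times that of the DFT. The learned matrix is dense, however. On synthetic channels they find the gain too small to justify giving up the FFT, and they close by asking for learned transforms of subquadratic complexity.

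For arbitrary data, such transforms should not be expected: most unitary matrices cannot be approximated with $o(B^2/\log B)$ Givens rotations [3]. We show that channel vectors are different, provided that their angles of arrival are not too concentrated.

### A. Contributions

Our results concern arrays on a grid and unit-norm channel vectors with angular density bounded by $\kappa$, in the sense of Definition 1.

- We prove that $(\kappa/\epsilon)^{O(1)}B\log B$ rotations suffice to come within an additive $\epsilon$ of the best unitary transform in the $\ell^4$ objective. The fast transform is square and exactly unitary. The bound depends on the array only through $B$ and on the channel only through $\kappa$.
- We prove the same for the expected energy in the $k$ strongest beams, with $k\kappa$ in place of $\kappa$.
- We extend the result to array responses that vary with the angle in a Lipschitz manner, and to cyclically stationary signals of power-of-two length.
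- We prove that the order $B\log B$ cannot be reduced, that $\epsilon^{-O(1)}$ cannot be replaced by $\epsilon^{-o(1)}$, and that the additive loss cannot be replaced by a relative one.

### B. Relevant Prior Art

Xiong *et al.* [4] proved that the DFT globally maximizes an aperiodic autocorrelation energy. This settles the $\ell^4$ problem of [1] for an ideal ULA with a single path of uniform angular frequency. In that case the optimum is fast because it is known explicitly. Our result needs no description of the optimum.

Fast transforms have been learned as products of Givens rotations [5], Householder reflectors [6], sparse matrices [7], and butterfly factors [8]. These methods impose the structure and then optimize within it. We are not aware of an earlier proof that such a restriction costs almost nothing for a general class of signals.

The closest guarantee is due to Fuchs *et al.* [9]. After preprocessing an arbitrary matrix, their randomized algorithm quickly finds the large entries of a sparse matrix-vector product. That algorithm is nonlinear and accesses a dense stored representation. Our transform is a fixed unitary circuit of near-linear size. Singh *et al.* [10] accelerate prescribed steering matrices for conformal arrays and near-field signals. Those matrices need not be unitary or optimal for sparsity.

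Our proofs borrow several techniques:

- Rounding and hashing positions into FFT bins comes from nonuniform and sparse FFTs [11], [12].
- Group commutators [13], randomized product formulas [14], and Fourier representations of matrix functions [15] are familiar from quantum computation.
- The representation of a contraction as an average of unitary Möbius transforms is due to Harris [16].
- The lower bounds use Ailon's matrix entropy [17] and a covering argument as in [3].

### C. Notation

Vectors and matrices are bold, $j$ is the imaginary unit, $[n]=\{1,\dots,n\}$, and $\log$ has base two. We write $\mathbf e_i$ for a standard basis vector, $\mathbf F_Q$ for the unitary DFT matrix, $\circ$ for entry-wise operations, and $\oplus$ for the direct sum. The operator, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$, and $\|\cdot\|_*$. A contraction has operator norm at most one. Matrix distances refer to the operator norm unless stated otherwise. The constants $c,C>0$ and those in $O(\cdot)$ are absolute and may change from line to line.

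### D. Paper Outline

Section II introduces the model. Section III states the main result, and Section IV describes the construction. Section V gives the lower bounds. Section VI concludes. The proofs are in the appendices.

## II. System Model

### A. Array and Channel Model

Consider $B\ge2$ antennas at distinct points $\mathbf p_1,\dots,\mathbf p_B\in\mathbb Z^d$, in units of half a wavelength. This includes linear, planar, thinned, and tiled arrays. For an angular frequency $\boldsymbol\xi$ on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, let

$$\mathbf D(\boldsymbol\xi)=\operatorname{diag}\big(e^{j\langle\mathbf p_1,\boldsymbol\xi\rangle},\dots,e^{j\langle\mathbf p_B,\boldsymbol\xi\rangle}\big).$$

Angular densities are always taken relative to the uniform probability distribution.

**Definition 1.** A unit-norm random vector $\mathbf y\in\mathbb C^B$ is *$\kappa$-spread* if there is a unit-norm random vector $\mathbf g$ such that

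$$\mathbb P[\mathbf y\in\mathcal A]\le\kappa\,\mathbb P[\mathbf D(\boldsymbol\xi)\mathbf g\in\mathcal A]$$

for all Borel sets $\mathcal A$, where $\boldsymbol\xi$ is uniform on $\mathbb T^d$ and independent of $\mathbf g$.

The distribution of $\mathbf g$ is arbitrary. As an example, consider an almost surely nonzero multipath channel

$$\mathbf h=\mathbf a\circ\sum_{\ell=1}^{L}c_\ell\,\mathbf D(\boldsymbol\Omega_\ell)\mathbf 1 ,$$

where $\mathbf a$ contains per-antenna gains, phase errors, and zeros for broken elements. Suppose that, given $\mathbf a$ and the $c_\ell$, the angular frequencies have a joint density of at most $\kappa$. Then $\mathbf h/\|\mathbf h\|_2$ is $\kappa$-spread, because the uniform distribution is invariant under a common shift. Independent uniform angular frequencies, as in [1], give $\kappa=1$ for every $L$. One path arriving at a linear array uniformly from a $120^\circ$ sector around broadside gives $\kappa=6/\pi$.

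### B. Sparsity Measures

Let $\|\mathbf x\|_{(k)}^2$ be the sum of the $k$ largest values among $|x_1|^2,\dots,|x_B|^2$. We consider

$$\Phi(\mathbf A)=\mathbb E\|\mathbf A\mathbf y\|_4^4\qquad\text{and}\qquad\Psi_k(\mathbf A)=\mathbb E\|\mathbf A\mathbf y\|_{(k)}^2 .$$

Both lie in $[0,1]$ for unitary $\mathbf A$. The second is the channel energy retained by a receiver that processes only the $k$ strongest beams.

**Remark 1.** Reference [1] does not normalize $\mathbf h$. Its objective, divided by $\mathbb E\|\mathbf h\|_2^4$, equals $\Phi$ for the distribution of $\mathbf h/\|\mathbf h\|_2$ reweighted by $\|\mathbf h\|_2^4$. This reweighting preserves shift invariance, so the model of [1] is covered with $\kappa=1$.

### C. Complexity Measure

A *rotation* is a unitary matrix that acts on at most two coordinates, that is, a Givens rotation with phase shifts. Let $\mathcal U_n(G)$ be the set of $n\times n$ products of at most $G$ rotations. Such a product is applied in $O(G)$ operations. Every unitary matrix lies in $\mathcal U_n(n^2)$. If $Q$ is a power of two, the radix-2 FFT writes $\mathbf F_Q$ with $O(Q\log Q)$ rotations.

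## III. Near-Optimality of Fast Transforms

**Theorem 1 (Fast Transforms Lose Almost No Sparsity).** *There is an absolute constant $C$ with the following property. Let $\mathbf y$ be $\kappa$-spread, let $\mathbf U$ be any $B\times B$ unitary matrix, and let $0<\epsilon\le1/2$.*

*(i) Some $\mathbf V\in\mathcal U_B\big((\kappa/\epsilon)^CB\log B\big)$ satisfies $\Phi(\mathbf V)\ge\Phi(\mathbf U)-\epsilon$.*

*(ii) For each $k\in[B]$, some $\mathbf V\in\mathcal U_B\big((k\kappa/\epsilon)^CB\log B\big)$ satisfies $\Psi_k(\mathbf V)\ge\Psi_k(\mathbf U)-\epsilon$.*

The proof is in Appendix A-A. The matrix $\mathbf U$ may be a global optimum or the output of any learning algorithm. The theorem is also stable under perturbations of the channel, which yields two extensions, proved in Appendix A-B.

**Corollary 1.** *The conclusions of Theorem 1 hold with loss $9\epsilon$ in each of the following cases.*

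*(a) We have $\mathbf y=\mathbf D(\boldsymbol\Omega)\mathbf g(\boldsymbol\Omega)$, where $\boldsymbol\Omega\in[-\pi,\pi)^d$ has density at most $\kappa_0$, the function $\mathbf g$ has unit norm, and $\|\mathbf g(\boldsymbol\omega)-\mathbf g(\boldsymbol\omega')\|_2\le\Lambda\|\boldsymbol\omega-\boldsymbol\omega'\|_\infty$. Here one takes $\kappa=\kappa_0\lceil1+\pi\Lambda/\epsilon\rceil^d$.*

*(b) The length $B$ is a power of two, and $\mathbf y$ is a unit-norm random vector whose distribution is invariant under cyclic shifts of its entries. Here one takes $\kappa=2\pi/\epsilon$.*

Case (a) includes a single path at antennas that are displaced from their grid points by a bounded distance. Case (b) is not specific to wireless channels. It is classical that the FFT decorrelates every cyclically stationary signal. Case (b) shows that the same order of complexity suffices to sparsify it almost optimally.

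**Remark 2.** The exponent $C$ from our proof is large. Theorem 1 determines the scaling in $B$ at fixed accuracy and does not promise savings at present array sizes. It also does not claim that $\mathbf V$ is close to $\mathbf U$ as a matrix, or that a globally optimal $\mathbf U$ can be found efficiently.

## IV. Constructing a Fast Transform

### A. Linearization

Both sparsity measures are convex, so it suffices to nearly maximize their linearization at $\mathbf U$. For $\Phi$, the exact maximization is one iteration of the matching, stretching, and projection (MSP) algorithm [1], [2]. It forms a gradient matrix $\mathbf T$ and takes its unitary polar factor, which maximizes $\Re\operatorname{tr}(\mathbf V^{\rm H}\mathbf T)$ with value $\|\mathbf T\|_*$. The next result says that this step can be carried out with few rotations.

**Theorem 2 (Fast MSP Step).** *Let $\mathbf y=\mathbf D(\boldsymbol\xi)\mathbf g$, with $\mathbf g$ and $\boldsymbol\xi$ as in Definition 1. Let $\mathbf s(\mathbf y)\in\mathbb C^B$ be any measurable function with $\|\mathbf s\|_1\le1/2$, and put $\mathbf T=\mathbb E[\mathbf s\mathbf y^{\rm H}]$. For $0<\epsilon\le1/2$, some $\mathbf V\in\mathcal U_B(\epsilon^{-C}B\log B)$ satisfies*

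$$\Re\operatorname{tr}(\mathbf V^{\rm H}\mathbf T)\ge\|\mathbf T\|_*-\epsilon .$$

The objective is now linear, so we may search in the convex hull $\mathcal K_n(G)$ of $\mathcal U_n(G)$. This set is compact and closed under adjoints, and

$$\mathcal K_n(G)\,\mathcal K_n(G')\subseteq\mathcal K_n(G+G').$$

Permutation matrices and diagonal contractions belong to $\mathcal K_n(n)$.

### B. The Gradient as an Average of FFTs

An *FFT bank* is a $B\times B$ matrix of the form

$$\mathbf P\,(\mathbf F_{Q_1}\oplus\dots\oplus\mathbf F_{Q_r})\,\mathbf P' .$$

Here the $Q_i$ are powers of two with sum at most $B/2$. The rectangular matrices $\mathbf P$ and $\mathbf P'$ have at most one nonzero entry in each row and column, of modulus at most one. The zero matrix is included.

**Lemma 1 (Structure of the Gradient).** *In the setting of Theorem 2 with $B\ge4$, there are a matrix $\mathbf X$ and a positive diagonal matrix $\mathbf R$ with $\operatorname{tr}\mathbf R\le2$ such that:*

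*(a) $\|\mathbf T-\mathbf R\mathbf X\|_*\le7\epsilon$.*

*(b) $\mathbf X$ is $L_0$ times an average of FFT banks, where $1\le L_0\le\epsilon^{-C}$.*

*(c) The row indices split into groups such that rows of $\mathbf X$ in different groups have disjoint supports, and $\ln(R_{i,i}/R_{i',i'})\le\epsilon^{-C}$ within each group.*

The proof is in Appendix B-B. Its idea is to sample $\boldsymbol\xi$ along random arithmetic progressions. These samples are pairwise independent, and one FFT approximately forms all of their beams.

### C. Restoring Unitarity

The factor $L_0$ means that the average of FFT banks is strongly attenuated. The next lemma removes such a factor at the price of a few spare coordinates.

**Lemma 2 (Exponentials).** *Let $1\le z\le n\le G$, $L\ge1$, and $0<\gamma\le1/2$. If $\mathbf H\in L\,\mathcal K_n(G)$ is Hermitian, then $e^{j\mathbf H}\oplus\mathbf 0_{z\times z}$ is within distance $\gamma$ of $\mathcal K_{n+z}(G')$, where $G'=O\big((Ln/z)^3\gamma^{-2}G\big)$.*

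We obtain the spare coordinates by giving up an $O(\epsilon)$ fraction of the antennas. Three nested applications of Lemma 2 then lead to the following result.

**Lemma 3 (Fast Projection).** *Let $B\ge6/\epsilon$, and let $\mathbf R$ and $\mathbf X$ be as in Lemma 1. Some $\mathbf V\in\mathcal U_B(\epsilon^{-C}B\log B)$ satisfies*

$$\Re\operatorname{tr}(\mathbf V^{\rm H}\mathbf R\mathbf X)\ge\|\mathbf R\mathbf X\|_*-O(\epsilon).$$

Lemma 2, Lemma 3, and Theorem 2 are proved in Appendices B-C, B-D, and B-E, respectively.

## V. Optimality of the Rotation Count

Let $\Phi^\star$ denote the maximum of $\Phi$ over all unitary matrices.

**Theorem 3 (Lower Bounds).**

*(i) Let $\mathbf y$ be $1$-spread with $|y_b|=B^{-1/2}$ for all $b$. If $\mathbf V\in\mathcal U_B(G)$ and $\Phi(\mathbf V)=\phi$, then*

$$G\ge\frac{\phi B}{32}\log\frac{\phi B}{16}.$$

*(ii) For every sufficiently large $B$, there is a $1$-spread vector on the $B$-antenna ULA such that $\Phi^\star\ge cB^{-1/20}$ and, for all $G\ge B\log B$,*

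$$\max_{\mathbf V\in\mathcal U_B(G)}\Phi(\mathbf V)\le C\left(\frac{\log(G/B)}{\log B}\right)^2\Phi^\star .$$

The proof is in Appendix C. For one uniform path on an ideal ULA, the DFT has $\Phi>2/3$. Part (i) thus shows that Theorem 1(i) needs order $B\log B$ rotations even for $\epsilon=1/2$.

In part (ii), reaching $\Phi^\star/2$ takes $B^{1+c}$ rotations. Hence no relative guarantee is possible with $B^{1+o(1)}$ rotations. Taking $\epsilon$ of order $B^{-1/20}$ also shows that the factor $\epsilon^{-C}$ cannot be replaced by $\epsilon^{-o(1)}$.

## VI. Conclusions

For arrays on a grid and channels of bounded angular density, $O(B\log B)$ Givens rotations achieve the sparsity of the best unitary transform up to any fixed additive loss. This order is optimal. At the level of existence and scaling, the result answers the question on fast transforms raised in [1], and it supports learning methods that search only among short products of rotations. The best exponent of $1/\epsilon$ and a construction with practical constants remain open.

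## Appendix A: Proofs of Section III

### A. Proof of Theorem 1

Let $f\le\kappa$ be the density of the distribution of $\mathbf y$ with respect to that of $\mathbf D(\boldsymbol\xi)\mathbf g$. Write $\mathbf x=\mathbf U\mathbf y$ and $\mathbf x'=\mathbf V\mathbf y$.

For (i), set $\mathbf s=\frac{f(\mathbf y)}{2\kappa}\,|\mathbf x|^{\circ2}\circ\mathbf x$. Then $\|\mathbf s\|_1\le1/2$. Form $\mathbf T$ under the distribution of $\mathbf D(\boldsymbol\xi)\mathbf g$. Convexity gives

$$\|\mathbf x'\|_4^4\ge\|\mathbf x\|_4^4+4\Re\big\{(|\mathbf x|^{\circ2}\circ\mathbf x)^{\rm H}(\mathbf x'-\mathbf x)\big\}.$$

Since $\Re\operatorname{tr}(\mathbf U^{\rm H}\mathbf T)\le\|\mathbf T\|_*$, taking expectations yields

$$\Phi(\mathbf V)\ge\Phi(\mathbf U)+8\kappa\big(\Re\operatorname{tr}(\mathbf V^{\rm H}\mathbf T)-\|\mathbf T\|_*\big).$$

Apply Theorem 2 with accuracy $\epsilon/(8\kappa)$.

For (ii), let $\tilde{\mathbf x}$ retain the $k$ entries of $\mathbf x$ of largest modulus, with ties broken by index. Then $\|\tilde{\mathbf x}\|_1\le\sqrt k$ and

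$$\|\mathbf x'\|_{(k)}^2\ge\|\mathbf x\|_{(k)}^2+2\Re\{\tilde{\mathbf x}^{\rm H}(\mathbf x'-\mathbf x)\}.$$

Use $\mathbf s=f(\mathbf y)\tilde{\mathbf x}/(2\kappa\sqrt k)$ and accuracy $\epsilon/(4\kappa\sqrt k)$. ∎

### B. Proof of Corollary 1

Suppose that $\mathbf y'$ has unit norm and $\|\mathbf y-\mathbf y'\|_2\le\epsilon$. Replacing $\mathbf y$ by $\mathbf y'$ changes $\Phi$ and $\Psi_k$ by at most $4\epsilon$ for every unitary matrix. It therefore suffices to find such a $\mathbf y'$ that is $\kappa$-spread.

For (a), cut $[-\pi,\pi)^d$ into $N^d$ equal cubes, where $N=\lceil1+\pi\Lambda/\epsilon\rceil$. Put $\mathbf y'=\mathbf D(\boldsymbol\Omega)\mathbf g(\boldsymbol\omega_0)$, where $\boldsymbol\omega_0$ is the center of the cube containing $\boldsymbol\Omega$. The pair $(\boldsymbol\omega_0,\boldsymbol\Omega)$ has density at most $\kappa_0N^d$ with respect to a uniform center and an independent uniform angle.

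For (b), first multiply by $\mathbf F_B$, which costs $O(B\log B)$ rotations. With $p_b=b-1$, the distribution of the resulting vector $\mathbf y$ is invariant under $\mathbf D(2\pi t/B)$ for integer $t$. Put $\mathbf y'=\mathbf D(\omega)\mathbf y$, with $\omega$ independent and uniform on $[0,\epsilon/B]$. This vector has the distribution of $\mathbf D(\omega+2\pi t/B)\mathbf y$ for an independent uniform $t\in[B]$. That angle has density at most $2\pi/\epsilon$. ∎

## Appendix B: Proofs of Section IV

### A. Supporting Lemma for Lemma 1

**Lemma 4.** *Let $I\in[B]$, $\sigma\in\mathbb C$, and $\mathbf y\in\mathbb C^B$ be jointly random, with $|\sigma|\le1$, $\|\mathbf y\|_2=1$, and $\mathbb E[y_by_{b'}^*]=0$ for $b\ne b'$. Put $r_i=\mathbb P[I=i]$, $v_b=\mathbb E|y_b|^2$, and $\mathbf T=\mathbb E[\sigma\mathbf e_I\mathbf y^{\rm H}]$. Zeroing any set of entries $(i,b)$, each of which satisfies $v_b\le\delta r_i$ or $r_i\le\delta v_b$, changes $\mathbf T$ by at most $2\sqrt\delta$ in nuclear norm.*

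*Proof.* Columns with $v_b=0$ vanish and can be ignored. Bessel's inequality gives $\sum_b|T_{i,b}|^2/v_b\le r_i$. The entries of the first kind in row $i$ thus have $\ell^2$-norm at most $\sqrt\delta\,r_i$.

The Cauchy–Schwarz inequality gives $|T_{i,b}|^2\le r_i\,\mathbb E[1\{I=i\}|y_b|^2]$. The entries of the second kind in column $b$ thus have $\ell^2$-norm at most $\sqrt\delta\,v_b$.

The nuclear norm is at most the sum of the row norms, and at most the sum of the column norms. Since $\sum_ir_i=\sum_bv_b=1$, the claim follows. ∎

### B. Proof of Lemma 1

*Step 1: Labels.* Given $\mathbf y$, draw a label $(I,\sigma)$ as follows. With probability $|s_i|$, set $I=i$ and $\sigma=s_i/|s_i|$. With the remaining probability, which is at least $1/2$, draw $I$ uniformly and set $\sigma=0$. Then $\mathbf T=\mathbb E[\sigma\mathbf e_I\mathbf y^{\rm H}]$.

Let $\rho_i$ and $\nu_i=\nu_i(\mathbf g)$ be $\mathbb P[I=i]$ and $\mathbb P[I=i\mid\mathbf g]$, rounded up to powers of two. Both lie in $[1/(2B),1]$. Put $\mathbf R=\operatorname{diag}(\rho_i)$, so that $\operatorname{tr}\mathbf R\le2$.

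*Step 2: Windows.* Put $\delta=\epsilon^2$ and $v_b=\mathbb E|g_b|^2$. For given $\mathbf g$ and a pair $\alpha=(\rho,\nu)$, let $\mathcal I_\alpha=\{i:(\rho_i,\nu_i)=\alpha\}$. Let the window $\mathbf w_\alpha$ equal $\mathbf g$ on the antennas satisfying

$$\delta\rho/2\le v_b\le\rho/\delta\qquad\text{and}\qquad\delta\nu/2\le|g_b|^2\le\nu/\delta, \tag{1}$$

and zero elsewhere. Call $\alpha$ *active* if $\mathcal I_\alpha\neq\emptyset$ and $\|\mathbf w_\alpha\|_2^2\ge\delta$. All sums over $\alpha$ below run over active pairs. Define

$$\mathbf T'=\mathbb E\sum_\alpha1\{I\in\mathcal I_\alpha\}\,\sigma\mathbf e_I\big(\mathbf D(\boldsymbol\xi)\mathbf w_\alpha\big)^{\rm H}.$$

Because the positions are distinct, the entries of $\mathbf y$ are orthogonal, both unconditionally and given $\mathbf g$. By Lemma 4, imposing the first condition in (1) costs at most $2\epsilon$ in nuclear norm. By Lemma 4 given $\mathbf g$, followed by averaging, imposing the second costs at most another $2\epsilon$. Removing the inactive pairs removes an average of rank-one matrices of norm at most $\epsilon$. Hence

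$$\|\mathbf T-\mathbf T'\|_*\le5\epsilon. \tag{2}$$

Let $m$ be the support size of an active window. From (1) and $\delta\le\|\mathbf w_\alpha\|_2^2\le1$, we obtain $\delta^2/\nu\le m\le2/(\delta\nu)$. With $K=8/\delta^4$, it follows that

$$m\|\mathbf w_\alpha\|_\infty^2\le K,\qquad m\nu\le K,\qquad\mathbb E\sum_{\alpha:\,b\in\operatorname{supp}\mathbf w_\alpha}\frac1{\rho m}\le K\quad\text{for all }b. \tag{3}$$

For the last bound, use $1/m\le\nu/\delta^2$ and sum over the powers of two with $\rho\ge\delta v_b$ and $\nu\le2|g_b|^2/\delta$. This gives at most $\frac{2}{\delta v_b}\cdot\frac{4\,\mathbb E|g_b|^2}{\delta^3}=K$. If $v_b=0$, the sum is empty.

*Step 3: A random FFT bank.* Put $\eta=\epsilon/(50K)$. For each active pair, let $Q$ be the largest power of two not exceeding $\max\{1,m/4\}$, and let $q=\lceil\eta Q\rceil$. Then

$$Q\le m\le8Q,\qquad Q\le B/4,\qquad\eta m/8\le q\le Q,\qquad q-1\le\eta Q.$$

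**Algorithm 1 (Random FFT Bank $\mathbf Y$).**

1. Draw a Poisson process of *jobs* $(\mathbf g,\alpha)$, with $\alpha$ active and with intensity $\frac{\eta^2}{\rho q}\,\mathbb P(\mathrm d\mathbf g)$. The total intensity is finite. Carry out steps 2 and 3 independently for each job.
2. Draw independent uniform $\boldsymbol\xi_0,\boldsymbol\theta\in\mathbb T^d$. For $0\le k<q$, put $\boldsymbol\xi_k=\boldsymbol\xi_0+k\boldsymbol\theta$ and independently draw a label $(I_k,\sigma_k)$ for the vector $\mathbf D(\boldsymbol\xi_k)\mathbf g$. Call beam $k$ *useful* if $I_k\in\mathcal I_\alpha$.
3. Sample each antenna $b\in\operatorname{supp}\mathbf w_\alpha$ independently with probability $\eta$. Assign it the bin $h_b\in\{0,\dots,Q-1\}$ for which $2\pi h_b/Q$ is nearest to $\langle\mathbf p_b,\boldsymbol\theta\rangle$ modulo $2\pi$.
4. *Connect* a sampled antenna if no other sampled antenna of its job has the same bin and it lies in the support of no other job. *Connect* a useful beam if no other useful beam, in any job, has the same index $I_k$.
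5. If the sizes $Q$ of all jobs sum to more than $B/2$, set $\mathbf Y=\mathbf 0$. Otherwise give each job a copy of $\mathbf F_Q$. Feed each connected antenna $b$ to input $h_b$ with weight $\sqrt{Q/K}\,[\mathbf D(\boldsymbol\xi_0)\mathbf w_\alpha]_b^*$. Send each connected output $k$ to coordinate $I_k$ with weight $\sigma_k$.

By (3), all weights have modulus at most one, so $\mathbf Y$ is an FFT bank. A connected antenna and a connected beam of the same job produce the entry

$$Y_{I_k,b}=K^{-1/2}\sigma_k\,[\mathbf D(\boldsymbol\xi_k)\mathbf w_\alpha]_b^*\,e^{j\vartheta},$$

where the rounding error satisfies $|\vartheta|\le k\pi/Q\le\pi\eta$.

*Step 4: The mean of $\mathbf Y$.* We use the Mecke formula [18, Ch. 4]. For a Poisson process $\mathcal P$ with intensity measure $\lambda$, it states that

$$\mathbb E\sum_{x\in\mathcal P}F(x,\mathcal P\setminus\{x\})=\int\mathbb E\,F(x,\mathcal P)\,\lambda(\mathrm dx).$$

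We may therefore fix one job and treat the other jobs as an independent copy of the process.

Fix $k$ and $b\in\operatorname{supp}\mathbf w_\alpha$. Condition on $\mathbf g$, $\boldsymbol\xi_k$, $\sigma_k$, and $I_k=i\in\mathcal I_\alpha$, and on $b$ being sampled. The vector $\boldsymbol\theta$ is still uniform. Hence $\boldsymbol\xi_{k'}$ is uniform for $k'\ne k$, and $\langle\mathbf p_b-\mathbf p_{b'},\boldsymbol\theta\rangle$ is uniform modulo $2\pi$ for $b'\ne b$. By (3), the ways to lose this entry have the following probabilities.

- Another sampled antenna shares the bin of $b$: at most $\eta m\cdot2/Q\le16\eta$.
- Another job has $b$ in its support: at most $\mathbb E\sum_{\alpha:\,b\in\operatorname{supp}\mathbf w_\alpha}\eta^2/(\rho q)\le8\eta K$.
- Another beam of this job has index $i$: at most $(q-1)\nu\le\eta K$.
- A useful beam of another job has index $i$: at most $\eta^2\,\mathbb P[I=i]/\rho_i\le\eta^2$.
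- The sizes of the other jobs sum to more than $B/4$: at most $32\eta K$. This follows from Markov's inequality, since $Q\le m$ and the second item bound the expected sum by $8\eta KB$.

Let $\tau_b$ be the conditional mean of $e^{j\vartheta}$ times the indicator that the entry is not lost. Then $|\tau_b|\le1$ and $|\tau_b-1|\le50\eta K=\epsilon$.

Put $L_0=\sqrt K/\eta^3$ and $\mathbf X=L_0\,\mathbb E\mathbf Y$. The Mecke formula gives

$$\mathbf R\mathbf X=\mathbb E\sum_\alpha\frac1q\sum_{k=0}^{q-1}1\{I_k\in\mathcal I_\alpha\}\,\sigma_k\mathbf e_{I_k}\big(\mathbf D(\boldsymbol\xi_k)\mathbf w_\alpha\big)^{\rm H}\operatorname{diag}(\tau_b).$$

With every $\tau_b$ replaced by one, the right-hand side is $\mathbf T'$. It is an average, of total mass at most one, of rank-one matrices. Therefore

$$\|\mathbf R\mathbf X-\mathbf T'\|_*\le\epsilon. \tag{4}$$

The same formula shows that row $i$ of $\mathbf R\mathbf X$ has norm at most $\mathbb P[I=i]$.

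*Step 5: Groups.* If rows $i$ and $i'$ of $\mathbf X$ have intersecting supports, then (1) gives

$$|\log\rho_i-\log\rho_{i'}|\le\Delta:=\lceil\log(2/\delta^2)\rceil .$$

Divide the integers into consecutive runs of length $\Delta$, and mark every $\lceil1/\epsilon\rceil$-th run. For some offset, $\log\rho_I$ lies in a marked run with probability at most $\epsilon$. Zero the corresponding rows of $\mathbf X$. This preserves (b) and changes $\mathbf R\mathbf X$ by at most $\epsilon$ in nuclear norm. Together with (2) and (4), we obtain (a).

Let the rows between two successive marked runs form one group, and let each zeroed row form its own group. This gives (c). ∎

### C. Proof of Lemma 2

Since $j\mathbf H/L\in\mathcal K_n(2G)$, there is a random $\mathbf W\in\mathcal U_n(2G)$ with mean $j\mathbf H/L$. Independently, let the columns of the $n\times z$ matrix $\mathbf E$ be a uniformly random set of $z$ standard basis vectors. Then $\mathbb E[\mathbf E\mathbf E^{\rm H}]=(z/n)\mathbf I$. Define

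$$\mathbf A_1=\begin{bmatrix}\mathbf 0&\mathbf E\\-\mathbf E^{\rm H}&\mathbf 0\end{bmatrix},\qquad\mathbf A_2=(\mathbf W\oplus\mathbf I_z)\,\mathbf A_1\,(\mathbf W\oplus\mathbf I_z)^{\rm H}.$$

The matrix $e^{t\mathbf A_1}$ consists of $z$ rotations. For $0\le t\le1$, the product

$$e^{t\mathbf A_1}e^{t\mathbf A_2}e^{-t\mathbf A_1}e^{-t\mathbf A_2}=\mathbf I+t^2(\mathbf A_1\mathbf A_2-\mathbf A_2\mathbf A_1)+O(t^3)$$

therefore has $O(G)$ rotations. The upper-left block of the commutator is $\mathbf W\mathbf E\mathbf E^{\rm H}-\mathbf E\mathbf E^{\rm H}\mathbf W^{\rm H}$, whose mean is $\frac{2z}{nL}\,j\mathbf H$.

Choose $t^2=Ln/(2zN)$ for a large integer $N$. Take the mean of the product and multiply on both sides by $\mathbf I_n\oplus\mathbf 0$. This gives an element of $\mathcal K_{n+z}(O(G))$ of the form

$$\big(\mathbf I+j\mathbf H/N+O(t^3)\big)\oplus\mathbf 0=\big(e^{j\mathbf H/N}+O(t^3)\big)\oplus\mathbf 0,$$

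where we used $\|\mathbf H\|/N\le2t^2$. Errors add in products of contractions, so its $N$th power is within $O(Nt^3)$ of $e^{j\mathbf H}\oplus\mathbf 0$. Taking $N=\lceil C(Ln/z)^3\gamma^{-2}\rceil$ proves the claim. ∎

### D. Proof of Lemma 3

Since $\|\mathbf T\|_*\le1/2$, Lemma 1(a) gives $\|\mathbf R\mathbf X\|_*\le4$.

*Step 1: Spare coordinates.* Put $z=\lfloor\epsilon B/6\rfloor$ and $n=B-3z$. Then $z\ge\epsilon B/12$ and $n\ge(1-\epsilon/2)B$.

Keep $n$ random rows and, independently, $n$ random columns of $\mathbf R\mathbf X$, and zero the rest. The mean of the result is $(n/B)^2\mathbf R\mathbf X$. By convexity, some $n\times n$ submatrix has nuclear norm at least $(1-\epsilon)\|\mathbf R\mathbf X\|_*$. Permutations cost $O(B)$ rotations, so we may assume that it is the upper-left submatrix.

From now on, $\mathbf R$ and $\mathbf X$ denote the corresponding $n\times n$ submatrices. Property (c) still holds. The FFTs of a bank occupy at most $B/2\le n$ coordinates. Each $n\times n$ submatrix of a bank is thus a product of two permutations, two diagonal contractions, and a direct sum of FFTs padded by an identity. Hence

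$$\mathbf X\in L_0\,\mathcal K_n\big(O(B\log B)\big).$$

*Step 2: Closure rules.* For $r\in\{0,1,2\}$, call an $n\times n$ matrix $\mathbf A$ *$r$-fast* if, for every $\gamma\in(0,1/2]$, the matrix $\mathbf A\oplus\mathbf 0_{rz\times rz}$ is within $\gamma$ of

$$\epsilon^{-C}\,\mathcal K_{n+rz}\big((\epsilon\gamma)^{-C}B\log B\big).$$

Each rule below may enlarge $C$. We nest the rules only a bounded number of times, so $C$ stays absolute.

**(R1)** Diagonal contractions and $\mathbf X$ are $0$-fast, and the property persists when $r$ increases. Adjoints, sums, and products of two $r$-fast matrices are $r$-fast. So is the integral of a uniformly $r$-fast family against a complex measure of total variation at most $\epsilon^{-C}$.

These facts follow from convexity and the properties of $\mathcal K_n$ in Section IV-A.

**(R2)** If $\mathbf H$ is Hermitian and $r$-fast and $u\in\mathbb R$, then $e^{ju\mathbf H}\oplus\mathbf 0$ is within $\gamma$ of

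$$\mathcal K_{n+(r+1)z}\Big(\big((2+|u|)/(\epsilon\gamma)\big)^CB\log B\Big).$$

No scale factor appears in front of this set. To prove the rule, approximate $\mathbf H\oplus\mathbf 0$ to accuracy $\gamma/(2+2|u|)$ and take the Hermitian part $\mathbf H'$ of the approximant. Then $e^{ju\mathbf H'}$ is within $\gamma/2$ of $e^{ju\mathbf H}\oplus\mathbf I$. Apply Lemma 2 to $u\mathbf H'$ with accuracy $\gamma/2$, and multiply by $\mathbf I_n\oplus\mathbf 0$.

**(R3)** If $r\le1$ and $\mathbf H$ is Hermitian and $r$-fast with spectrum in $[\epsilon^C,\epsilon^{-C}]$, then $\mathbf H^{-1}$ and $\mathbf H^{1/2}$ are $(r+1)$-fast.

To see this, extend $x^{-1}$ or $x^{1/2}$ from that interval to a compactly supported function $\varphi$ whose support length, values, and first two derivatives are bounded by $\epsilon^{-O(1)}$. Then

$$\varphi(\mathbf H)=\int\hat\varphi(u)e^{ju\mathbf H}\,\mathrm du,\qquad|\hat\varphi(u)|\le\frac{\epsilon^{-O(1)}}{1+u^2}.$$

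Truncate the integral to $|u|\le\epsilon^{-O(1)}/\gamma$, and use (R2) with accuracy $\epsilon^{O(1)}\gamma$.

*Step 3: A regularized polar factor.* Put

$$\mathbf A=\mathbf X\mathbf X^{\rm H}+\epsilon^2\mathbf I,\qquad\mathbf H=\mathbf R\mathbf A\mathbf R,\qquad\mathbf M=\mathbf H^{-1/2}\mathbf R\mathbf X.$$

Since $\mathbf H\succeq(\mathbf R\mathbf X)(\mathbf R\mathbf X)^{\rm H}$, the matrix $\mathbf M$ is a contraction and $\operatorname{tr}\mathbf H^{1/2}\ge\|\mathbf R\mathbf X\|_*$. Since $\mathbf H\succeq\epsilon^2\mathbf R^2$, operator monotonicity of the square root gives $\mathbf H^{-1/2}\preceq(\epsilon\mathbf R)^{-1}$. Therefore

$$\operatorname{tr}(\mathbf M^{\rm H}\mathbf R\mathbf X)=\operatorname{tr}\mathbf H^{1/2}-\epsilon^2\operatorname{tr}(\mathbf H^{-1/2}\mathbf R^2)\ge\|\mathbf R\mathbf X\|_*-2\epsilon. \tag{5}$$

We claim that $\mathbf M$ is $1$-fast. By (c), $\mathbf A$ is block diagonal with respect to the groups. Rescaling $\mathbf R$ on each group thus leaves $\mathbf M$ unchanged. We may therefore compute $\mathbf M$ using a diagonal matrix $\tilde{\mathbf R}$ with entries in $[1/w,1]$, where $\ln w\le\epsilon^{-C}$.

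For $u>0$, define the diagonal matrices

$$\mathbf C_u=\tilde{\mathbf R}(\tilde{\mathbf R}^2+u^2\mathbf I)^{-1/2},\qquad\mathbf S_u=u(\tilde{\mathbf R}^2+u^2\mathbf I)^{-1/2}.$$

The identity $x^{-1/2}=\frac2\pi\int_0^\infty(x+u^2)^{-1}\mathrm du$ gives

$$\mathbf M=\frac2\pi\int_0^\infty\mathbf S_u\big(\mathbf C_u\mathbf A\mathbf C_u+\mathbf S_u^2\big)^{-1}\mathbf C_u\mathbf X\,\frac{\mathrm du}u .$$

Because $\mathbf C_u^2+\mathbf S_u^2=\mathbf I$, the matrix in parentheses has spectrum in $[\epsilon^2,L_0^2+1]$. It is $0$-fast, so its inverse is $1$-fast, uniformly in $u$. Moreover,

$$\int_0^\infty\|\mathbf S_u\|\,\|\mathbf C_u\|\,\frac{\mathrm du}u\le\int_0^\infty\min\{1,uw\}\min\{1,1/u\}\,\frac{\mathrm du}u=2+\ln w .$$

After normalizing $\mathbf S_u$ and $\mathbf C_u$ by their norms, (R1) proves the claim.

*Step 4: From a contraction to a unitary matrix.* For $|\lambda|=1$ and $0\le t\le1-\epsilon$, put

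$$\mathbf N_1=(\mathbf I-t^2\mathbf M\mathbf M^{\rm H})^{1/2},\qquad\mathbf N_2=(\mathbf I-t^2\mathbf M^{\rm H}\mathbf M)^{1/2},\qquad\mathbf Z=\mathbf I+\lambda t\mathbf M^{\rm H},$$

and define the Möbius transform [16]

$$\mathbf W_\lambda(t)=t\mathbf M+\lambda\mathbf N_1\mathbf Z^{-1}\mathbf N_2 .$$

This matrix is unitary. Indeed, with $\mathbf v=\mathbf Z^{-1}\mathbf N_2\mathbf x$, we have

$$\begin{bmatrix}t\mathbf M&\mathbf N_1\\\mathbf N_2&-t\mathbf M^{\rm H}\end{bmatrix}\begin{bmatrix}\mathbf x\\\lambda\mathbf v\end{bmatrix}=\begin{bmatrix}\mathbf W_\lambda(t)\mathbf x\\\mathbf v\end{bmatrix},$$

and the block matrix is unitary.

The Neumann series of $\mathbf Z^{-1}$ shows that the mean of $\mathbf W_\lambda(t)$ over the unit circle is $t\mathbf M$. By (5), we can fix $\lambda$ such that $\mathbf W=\mathbf W_\lambda(1-\epsilon)$ satisfies

$$\Re\operatorname{tr}(\mathbf W^{\rm H}\mathbf R\mathbf X)\ge\|\mathbf R\mathbf X\|_*-O(\epsilon). \tag{6}$$

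The spectra of $\mathbf N_1^2$ and $\mathbf N_2^2$ lie in $[\epsilon,1]$, and the singular values of $\mathbf Z$ lie in $[\epsilon,2]$. Writing $\mathbf Z^{-1}=\mathbf Z^{\rm H}(\mathbf Z\mathbf Z^{\rm H})^{-1}$, we see from (R1) and (R3) that $\mathbf W_\lambda(t)$ is $2$-fast, uniformly in $t$. The same bounds give $\|\frac{\mathrm d}{\mathrm dt}\mathbf W_\lambda(t)\|\le4\epsilon^{-2}$. Also, $\mathbf W_\lambda(0)=\lambda\mathbf I$.

*Step 5: Removing the scale factor.* Divide $[0,1-\epsilon]$ into $N=\lceil\epsilon^{-4}\rceil$ equal intervals with endpoints $t_0,\dots,t_N$. Put

$$\mathbf Q_k=\mathbf W_\lambda(t_k)\mathbf W_\lambda(t_{k-1})^{\rm H},\qquad\mathbf H_k=\frac{\mathbf Q_k-\mathbf Q_k^{\rm H}}{2j}.$$

Each $\mathbf Q_k$ is unitary with $\|\mathbf Q_k-\mathbf I\|\le4\epsilon^2$. Comparing its eigenvalues $e^{j\vartheta}$ with $e^{j\sin\vartheta}$ gives $\|\mathbf Q_k-e^{j\mathbf H_k}\|=O(\epsilon^6)$. Consequently,

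$$\|\mathbf W-\lambda e^{j\mathbf H_N}\cdots e^{j\mathbf H_1}\|=O(\epsilon).$$

Each $\mathbf H_k$ is Hermitian and $2$-fast. Apply (R2) to each factor with $\gamma=\epsilon/N$, and recall that $n+3z=B$. The approximants are contractions, so their errors add. Thus $\mathbf W\oplus\mathbf 0$ is within $O(\epsilon)$ of $\mathcal K_B(\epsilon^{-C}B\log B)$.

By (6) and Step 1, some element of this convex hull attains the asserted value for the original $B\times B$ matrix. The objective is linear, so some element of $\mathcal U_B(\epsilon^{-C}B\log B)$ does at least as well. ∎

### E. Proof of Theorem 2

If $B<6/\epsilon$, the polar factor of $\mathbf T$ needs at most $B^2\le6B/\epsilon$ rotations. Otherwise, Lemmas 1 and 3 give $\Re\operatorname{tr}(\mathbf V^{\rm H}\mathbf T)\ge\|\mathbf T\|_*-O(\epsilon)$. Dividing $\epsilon$ by an absolute constant completes the proof. ∎

## Appendix C: Proofs of Section V

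### A. Proof of Theorem 3(i)

Put $\delta=\phi/16$. Write $\mathbf V=\mathbf V'+\mathbf V''$, where $\mathbf V'$ contains the entries with $|V_{i,b}|^2>1/(\delta B)$. Each row of $\mathbf V'$ has at most $\delta B$ nonzero entries, so $\|\mathbf V'\mathbf y\|_\infty^2\le\delta$. We also have $\|\mathbf V''\mathbf y\|_\infty\le1$ and $\mathbb E[\mathbf y\mathbf y^{\rm H}]=\mathbf I/B$. Hence

$$\Phi(\mathbf V')\le\delta\qquad\text{and}\qquad\Phi(\mathbf V'')\le\|\mathbf V''\|_{\rm F}^2/B .$$

The triangle inequality for $\Phi^{1/4}$ now gives $\|\mathbf V''\|_{\rm F}^2\ge\delta B$. It follows that

$$-\sum_{i,b}|V_{i,b}|^2\log|V_{i,b}|^2\ge\delta B\log(\delta B).$$

The left-hand side vanishes at the identity. As observed in [17], a rotation increases it by at most two. Indeed, a rotation preserves the energy $t_b$ of the two affected entries in column $b$. Their contribution changes by at most $t_b$, and $\sum_bt_b=2$. ∎

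### B. Proof of Theorem 3(ii)

*Step 1: The channel.* Put $S=\lfloor\frac1{20}\log B\rfloor$, $J=2^S$, and $\mu=B^{-2/5}$. For $l\in[S]$, put $m_l=2^{l-1}B/J$.

For $a\in[J]$ and $l\in[S]$, draw vectors $\mathbf f_{a,l}\in\mathbb R^B$ with all entries independent. An entry of $\mathbf f_{a,l}$ equals $\pm m_l^{-1/2}$ with probability $m_l/(2B)$ each, and zero otherwise. Put $\mathbf g_a=S^{-1/2}\sum_l\mathbf f_{a,l}$.

Let $\Xi=\{\pi k/B:0\le k<2B\}$, which is the union of two cosets of the $B$-point grid. For $\xi$ in one coset, the expected Gram matrix of the vectors $\mathbf D(\xi)\mathbf f_{a,l}$ is the identity. Each of its entries is a sum of $B$ independent terms of modulus at most $J/B$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$,

$$\text{both Gram matrices are entry-wise within }\mu\text{ of the identity.} \tag{7}$$

For large $B$, this implies $|\operatorname{supp}\mathbf f_{a,l}|\le2m_l$ and $1/2\le\|\mathbf g_a\|_2^2\le2$.

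Let $\mathbf y=\mathbf D(\xi)\mathbf g_a/\|\mathbf g_a\|_2$, with $a$ and $\xi\in\mathbb T$ independent and uniform. This vector is $1$-spread. Put $x_{i,a,l,\xi}=[\mathbf V\mathbf D(\xi)\mathbf f_{a,l}]_i$. The grid $\Xi$ integrates trigonometric polynomials of degree below $2B$ exactly. Hence $\Phi(\mathbf V)$ is within a factor of four of

$$\frac{\Sigma(\mathbf V)}{2BJ},\qquad\text{where}\quad\Sigma(\mathbf V)=\sum_{i,a}\sum_{\xi\in\Xi}\Big|S^{-1/2}\sum_lx_{i,a,l,\xi}\Big|^4. \tag{8}$$

*Step 2: A good dense transform.* Let $\mathbf W$ have the $N=J\lfloor B/J\rfloor\ge B/2$ rows $(\mathbf D(2\pi k/B)\mathbf g_a)^{\rm H}$, for $a\in[J]$ and $0\le k<\lfloor B/J\rfloor$.

Each entry of $\mathbf g_a$ has second moment $1/B$ and fourth moment at most $5J/B^2$. Thus $\mathbf W\mathbf W^{\rm H}$ has mean $\mathbf I$. Its entries have variance $1/B$ for $a\ne a'$, and at most $5J/B$ for $a=a'$. This gives $\mathbb E\|\mathbf W\mathbf W^{\rm H}\|_{\rm F}^2\le7N$, so $\|\mathbf W\mathbf W^{\rm H}\|_{\rm F}^2\le14N$ with probability at least $1/2$. On this event and (7), Hölder's inequality yields

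$$\|\mathbf W\|_*\ge\|\mathbf W\|_{\rm F}^3/\|\mathbf W\mathbf W^{\rm H}\|_{\rm F}\ge N/11 .$$

Complete the polar factor of $\mathbf W$ to a unitary matrix $\mathbf U$. Then $N$ of the terms inside the modulus in (8) sum to $\|\mathbf W\|_*$. Hence $\Sigma(\mathbf U)\ge N/11^4$ and

$$\Phi^\star\ge c/J\ge cB^{-1/20}. \tag{9}$$

*Step 3: A short circuit cannot match many of the vectors.* Put $\beta_{a,l}=\max_{i,\xi}|x_{i,a,l,\xi}|$ and $n_a=\sum_lm_l\beta_{a,l}^2$.

For fixed $\mathbf V$, the variable $\sqrt{m_l}\,x_{i,a,l,\xi}$ is a sum of independent symmetric terms bounded by $|V_{i,b}|$. As a vector in $\mathbb R^2$, it is sub-Gaussian with variance proxy one. This gives $\mathbb E\exp(m_l|x_{i,a,l,\xi}|^2/4)\le2$. Independence across $(a,l)$ then yields

$$\mathbb E\exp\Big(\tfrac14\sum_an_a\Big)\le(4B^2)^{JS}.$$

For $B\le G\le B^2$, discretizing each rotation to accuracy $B^{-4}$ gives a $B^{-2}$-net of $\mathcal U_B(G)$ with $2^{O(G\log B)}$ elements. Passing to the net changes each $\beta_{a,l}$ by at most $2B^{-2}$ when (7) holds. By Markov's inequality and a union bound, there is an absolute $C_1\ge1$ such that, with probability $1-o(1)$,

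$$\sum_an_a\le C_1G\log B\quad\text{for all such }G\text{ and all }\mathbf V\in\mathcal U_B(G). \tag{10}$$

Fix a realization satisfying (7), (9), and (10). The claim is trivial for $G>B^2$, so let $B\log B\le G\le B^2$ and $\mathbf V\in\mathcal U_B(G)$.

*Step 4: Large coefficients.* Call a coefficient $x_{i,a,l,\xi}$ *large* if its squared modulus exceeds $4\mu$. By (7), any set of at most $1/\mu$ vectors from one coset has a Gram matrix of norm at most two. A row of $\mathbf V$ therefore has fewer than $\lfloor1/\mu\rfloor$ large coefficients per coset, since that many would have total energy above two. Consequently,

$$\sum_{a,l,\xi:\ \text{large}}|x_{i,a,l,\xi}|^2\le4,\qquad\sum_{\xi:\ \text{large}}|x_{i,a,l,\xi}|^2\le4\sum_{b\in\operatorname{supp}\mathbf f_{a,l}}|V_{i,b}|^2. \tag{11}$$

*Step 5: The upper bound.* Put $\Gamma=C_1S^4(G/B)\log B$. We split the coefficients in (8) into four parts, which costs a factor of at most $64$. For the first three parts, we use $|S^{-1/2}\sum_lx_l|^4\le S\sum_l|x_l|^4$.

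1. *Coefficients that are not large.* By Parseval's identity, the coefficients of one row have total energy at most $2BJ\sum_l1/m_l\le4J^2$. This part contributes at most $16BS\mu J^2=O(B/S^2)$.
2. *Large coefficients with $m_l>\Gamma n_a$.* These satisfy $|x|^2\le n_a/m_l<1/\Gamma$. By (11), they contribute at most $4BS/\Gamma\le4B/S^3$.
3. *Large coefficients with $m_l<n_a/\Gamma$.* Use $|x|^2\le2$ and sum the second bound in (11) over $i$. The contribution is at most $16S$ times the sum of $m_l$ over these pairs $(a,l)$. The $m_l$ grow geometrically, so by (10) this is at most $32S\sum_an_a/\Gamma\le32B/S^3$.
4. *The remaining coefficients.* For each $a$, these involve at most $R=2\log\Gamma+1$ values of $l$. By the Cauchy–Schwarz inequality and (11), they contribute at most $16BR^2/S^2$.

Thus $\Phi(\mathbf V)=O\big(R^2/(JS^2)\big)$. Since $G/B\ge\log B\ge S$, we have $R=O(\log(G/B))$. Comparison with (9) completes the proof. ∎
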